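# GLOBAL APPROXIMATION OF A SIMULATED OBJECTIVE WITH COMMON RANDOM NUMBERS: EXACT ASYMPTOTIC MINIMAX ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a smooth objective function of one parameter, over a whole interval, from $n$ simulation runs. Glynn (1989) obtained a rate that approaches $n^{-1/2}$ as the smoothness increases. We assume in addition that runs can share random numbers, and that the difference of the outputs at $\theta$ and $\theta+h$ then has variance $\sigma^2(\theta)h+o(h)$ and $(2+\varepsilon)$th moment $O(h)$, uniformly in $\theta$, with $\sigma$ continuous and positive. For objectives with $p\ge1$ bounded derivatives, the minimax root mean integrated squared error over all sequential black-box procedures is shown to be asymptotic to

$$\frac{\int\sigma(\theta)\,d\theta}{2\pi p}\cdot\frac{\log n}{\sqrt n}.$$

We also find the exact asymptotics for every $L^q$ norm, for the uniform norm, and for Gevrey and analytic objectives. For squared error, the optimal constant can be approached without knowing $\sigma$ or the smoothness.

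## 1. INTRODUCTION

A stochastic system can be optimized by fitting a curve to simulation output and then minimizing the curve. This paper determines how accurately the curve can be fitted with a given number of runs.

Let $\alpha(\theta)$ be the expected cost under a scalar decision parameter $\theta$. GLYNN (1989) estimates the cosine coefficients of $\alpha$ from independent runs at uniformly distributed points. Suppose that $\alpha$ has $p$ continuous derivatives and meets certain endpoint conditions. His Theorem 6.4 then gives the $L^2$ rate $n^{-1/2+1/(4p)+\delta}$ for each $\delta>0$. This sampling scheme is now well understood. The best rate is $n^{-p/(2p+1)}$ (STONE (1982)), and exact constants for regression with independent errors appear in NUSSBAUM (1985) and KOROSTELEV (1993).

A faster rate therefore requires a different experiment. We use common random numbers, under a uniform version of the assumption that Glynn proposes for discrete-event systems in his treatment of derivatives (his (2.4)).

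The closest earlier work is multilevel parametric integration; see HEINRICH and SINDAMBIWE (1999), HEINRICH (2001, 2023), and KRUMSCHEID and NOBILE (2018). Our assumption is the borderline case in which variance and cost balance at every level (compare GILES (2008)). The usual multilevel argument gives an $L^2$ error $O(n^{-1/2}\log n)$ there, and we claim no novelty for that order. CAI and YUAN (2011) and BERGER et al. (2023) find minimax rates for the mean of random curves under prescribed designs. DETTE et al. (2018) optimize designs for series estimators with correlated errors. CAO et al. (2026) find optimal exponents for strongly convex optimization with coupled runs.

Our contribution is the asymptotic minimax error itself, constant included, in each of the norms $L^q$, $1\le q\le\infty$. To our knowledge, the constants, the lower bounds for sequential procedures, and the estimator are new. The estimator needs no endpoint conditions. In its basic form it also keeps the rate of Glynn's theorem if the assumption on common random numbers fails.

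Section 2 states the main theorem. Section 3 constructs the estimator, and Section 4 gives the lower bound. Section 5 treats unknown smoothness and variance, and Section 6 returns to optimization. The proofs are in the Appendix.

## 2. THE SMALLEST ATTAINABLE ERROR

After an affine change of variable, the parameter interval is $[-1,1]$. Let $Y(\theta)$ be the output at $\theta$ from a single stream of random numbers. We take $Y$ to be jointly measurable, and put $\alpha=EY$ and $\xi=Y-\alpha$.

Fix a continuous function $\sigma>0$, a nondecreasing function $\rho\ge0$ with $\rho(0+)=0$, and constants $0<\varepsilon\le1$ and $\beta$. For $-1\le\theta\le\theta+h\le1$, we require:

(2.1)

i) $E\xi(\theta)^2\le\beta$,

ii) $\big|E(\xi(\theta+h)-\xi(\theta))^2-\int_\theta^{\theta+h}\sigma^2\big|\le h\rho(h)$,

iii) $E|\xi(\theta+h)-\xi(\theta)|^{2+\varepsilon}\le\beta h$.

Sample paths may jump. An example is $Y(\theta)=I(S\le\theta)$, where $S$ has density $\sigma^2$ on $[-1,1]$. We take $\beta$ large enough to admit the *Gaussian noise* $\xi(\theta)=Z+B(\int_{-1}^\theta\sigma^2)$, where $Z$ is standard normal and $B$ is an independent standard Brownian motion.

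Next, fix $M_j\in(0,\infty]$, $j\ge0$, with $M_0$ and $M_1$ finite and $M_j\ge(cj)^j$ for some $c>0$ and all $j\ge1$. We require:

(2.2) $\alpha\in C^j[-1,1]$ and $\|\alpha^{(j)}\|_\infty\le M_j$ whenever $M_j<\infty$.

A system satisfying (2.1) and (2.2) is called *admissible*. The smoothness enters our results through

$$m_n=\min_{j\ge1}(M_j\sqrt n)^{1/j},\qquad L=\log m_n. \tag{2.3}$$

Note that $(c/2)\log n\le m_n\le M_1\sqrt n$. If exactly $M_0,\dots,M_p$ are finite, then $m_n$ has order $n^{1/(2p)}$, which is Glynn's truncation point, and $L\sim(\log n)/(2p)$. For the Gevrey class $M_j=A^{j+1}(j!)^s$, $s\ge1$, we have $L\sim s\log\log n$. The analytic case is $s=1$.

Let $Y_1,Y_2,\dots$ be i.i.d. copies of $Y$. A *procedure* makes at most $n$ runs and returns an estimate $\hat\alpha$. Each run selects a pair $(i,\theta)$ and reveals only $Y_i(\theta)$. The selection may be randomized and may depend on all earlier outputs. Put

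$$e_q(\hat\alpha)=\big(E\|\hat\alpha-\alpha\|_q^q\big)^{1/q}\quad(1\le q<\infty),\qquad e_\infty(\hat\alpha)=E\|\hat\alpha-\alpha\|_\infty .$$

Let $R_q(n)$ be the infimum over procedures of the supremum of $e_q$ over admissible systems.

(2.4) **THEOREM.** For the class defined by (2.1) and (2.2), as $n\to\infty$:

a) if $1\le q<\infty$, $r=2q/(q+2)$ and $\mu_q=(E|Z|^q)^{1/q}$, then

$$R_q(n)\sim\frac{\mu_q}{\pi}\Big(\int_{-1}^1\sigma^r\Big)^{1/r}\frac{L}{\sqrt n};$$

b) for the uniform norm,

$$R_\infty(n)\sim\frac{\sqrt2}{\pi}\Big(\int_{-1}^1\sigma^2\Big)^{1/2}\frac{L^{3/2}}{\sqrt n}.$$

We write $\bar R_q(n)$ for the right-hand sides, and set $r=2$ when $q=\infty$. The theorem follows from Theorems 3.5 and 4.2 below.

For classes with $p$ derivatives, $p$ thus affects only the constant. On the other hand, the rate $n^{-1/2}$ is unattainable even for analytic objectives. This is a worst-case statement, and a system with further known structure may be easier.

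The standard multilevel estimator does not attain the constant. Take $p=q=2$, Gaussian noise with constant $\sigma$, and piecewise linear interpolation with independent dyadic levels. Refining cells of length $h$ costs about $4/h$ runs, and the correction has integrated variance $\sigma^2h/6$. The best allocation over $L/\log2$ levels gives total variance asymptotic to $2\sigma^2L^2/(3n\log^22)$. This exceeds $\bar R_2(n)^2$ by the factor $\pi^2/(6\log^22)\approx3.42$.

## 3. ORTHOGONAL FUNCTION APPROXIMATIONS FROM FINITE DIFFERENCES

Put $X(t)=Y(\cos t)$ and

$$f(t)=\alpha(\cos t)=a_0/2+\sum_{k\ge1}a_k\cos kt,$$

and let $f_m$ be the partial sum through $k=m$. This is the Chebyshev expansion of $\alpha$, which needs no endpoint conditions. Differences of any increment $h$ carry information about $a_k$, because

$$\int_{-\pi}^{\pi}\big(f(v-h/2)-f(v+h/2)\big)\sin kv\,dv=2\pi a_k\sin(kh/2). \tag{3.1}$$

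We average (3.1) over a continuum of increments, as in Calderón's reproducing formula. Each replicate uses one randomly drawn scale, an idea taken from RHEE and GLYNN (2015).

Fix an integer $J\ge2$. For a large integer $m$, let

$$h_0=\frac1{m\log m},\qquad h_1=\frac1{\sqrt{\log m}},\qquad\lambda=\log\frac{h_1}{h_0},\qquad I_k=\int_{h_0}^{h_1}\frac{4\sin^2(kh/2)}{h^2}\,dh.$$

Draw $H$ with density $1/(\lambda h)$ on $[h_0,h_1]$. Independently, draw $U$ on $[-\pi,\pi]$ with density

$$w(u)=\frac{J-1}{J}\cdot\frac{\sigma^r(\cos u)|\sin u|}{2\int_{-1}^1\sigma^r}+\frac1{2\pi J}. \tag{3.2}$$

Using one stream, evaluate $X$ at $U,U+H,\dots,U+JH$. These $J+1$ runs give the $J$ differences $\Delta_j=X(U+(j-1)H)-X(U+jH)$, with midpoints $V_j=U+(j-\frac12)H$. Define

$$A_k=\begin{cases}\dfrac{X(U)\cos kU}{\pi w(U)},&0\le k\le\log m,\\[3mm]\dfrac{2\lambda\sin(kH/2)}{\pi I_kJHw(U)}\displaystyle\sum_{j=1}^J\Delta_j\sin kV_j,&\log m<k\le m.\end{cases} \tag{3.3}$$

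The first line is Glynn's estimator with an importance weight. Set

$$\Lambda(t)=A_0/2+\sum_{k=1}^mA_k\cos kt,\qquad g(t)=\sigma^{2-r}(\cos t)\int_{-1}^1\sigma^r.$$

(3.4) **PROPOSITION.** For admissible systems:

a) $E\Lambda(t)=f_m(t)$;

b) as $m\to\infty$, uniformly in $t$ and in the system,

$$E\Lambda(t)^2\le(1+o(1))\frac{g(t)\log^2m}{\pi^2(J-1)}.$$

Now take $m=\lceil m_nL\rceil$ and $N=\lfloor n/(J+1)\rfloor$. Let $\alpha_n(\cos t)$ be the average of $N$ independent copies of $\Lambda(t)$.

For other norms we must limit the influence of rare large differences, as in robust estimation of a mean (see CATONI (2012)). Clip $\Lambda(t)$ to $[-T,T]$, where $T=L^{1/4}\sqrt n$. Then convolve the result with the de la Vallée Poussin kernel

$$\Phi=\frac{\mathcal D_K\mathcal D_{K+m}}{2\pi(2K+1)},\qquad\mathcal D_K(t)=\sum_{|k|\le K}e^{ikt},\qquad K=m\lceil L\rceil.$$

Call the outcome $\Lambda^*$, and let $\alpha_n^*(\cos t)$ be the average of $N$ independent copies of $\Lambda^*(t)$. Both $\alpha_n$ and $\alpha_n^*$ are polynomials in $\theta$.

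(3.5) **THEOREM.** Let $\kappa_J=\sqrt{(J+1)/(J-1)}$. As $n\to\infty$:

a) with $r=1$, $e_2(\alpha_n)\le(\kappa_J+o(1))\bar R_2(n)$ uniformly over admissible systems;

b) for $1\le q\le\infty$ and the corresponding $r$, $e_q(\alpha_n^*)\le(\kappa_J+o(1))\bar R_q(n)$ uniformly over admissible systems;

c) if only (2.1) i) and (2.2) hold, and $M_p<\infty$ for some $p\ge1$, then $e_2(\alpha_n)^2=O(n^{-1+1/(2p)}\log^4n)$.

Since $J$ is arbitrary, b) gives the upper bounds in Theorem 2.4. Part c) recovers the rate of Glynn's Theorem 6.4 with no assumption on the differences.

## 4. A LOWER BOUND FOR SEQUENTIAL PROCEDURES

As in PINSKER (1980), we place a Gaussian prior on Fourier coefficients. Under Gaussian noise the posterior is Gaussian, however the runs are chosen. The main point is that each run adds a bounded amount to a certain weighted trace of the posterior precision. The bound comes from

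$$\sum_{k\ge1}\frac{4\sin^2(kh/2)}{k^2}=\pi h-\frac{h^2}2\le\pi h,\qquad0\le h\le2\pi. \tag{4.1}$$

The same inequality controls the variance of $\Lambda$, which explains why the constants agree.

For the uniform norm we must also find which stationary Gaussian polynomial has the smallest expected maximum, given the trace. Fix $k_1\ge1$ and let sums run over $k_1<k\le D$. With independent standard normal $Z_k,Z_k'$, put

$$G_d(x)=\sum d_k(Z_k\cos kx+Z_k'\sin kx),\qquad F(d)=E\|G_d\|_\infty,\qquad\Gamma=\sum\frac1k.$$

(4.2) **THEOREM.**

a) As $D\to\infty$, uniformly over vectors $d$ with positive entries,

$$F(d)\ge(\sqrt2-o(1))\,\Gamma^{3/2}\Big(\sum k^{-2}d_k^{-2}\Big)^{-1/2}.$$

b) For $1\le q\le\infty$, $R_q(n)\ge(1-o(1))\bar R_q(n)$. This holds even if the noise is known to be the Gaussian noise of Section 2.

Asymptotic equality holds in a) for $d_k=k^{-1/2}$, a logarithmically correlated field. The leading order of the maximum of such fields is known; see MADAULE (2015) for much finer results. We include the standard comparison with a branching random walk for completeness.

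## 5. UNKNOWN SMOOTHNESS AND VARIANCE

The estimator $\alpha_n$ uses $\sigma$ in (3.2) and uses the $M_j$ in the choice of $m$. Two independent pilot experiments can supply both.

For the first, divide $[-1,1]$ into $\lceil\log n\rceil$ equal cells, and run $\lceil\sqrt n\rceil$ streams at all the endpoints. On each cell, let $\hat\sigma^2$ be the average squared difference across the cell divided by its length. If $\hat\sigma$ vanishes identically, replace it by $1$. Define $\hat w$ by (3.2), with $\hat\sigma$ and $r=1$.

For the second, let $\ell_0=\lceil\log_2\log n\rceil$ and consider $\ell_0\le\ell\le\lceil\log_2n\rceil$. With $h=2^{-\ell}$ and $V$ uniform on $[-\pi,\pi]$, two runs give the vector

$$\zeta_k=\big(X(V-h/2)-X(V+h/2)\big)\frac{\sin kV}{\sin(kh/2)},\qquad2^{\ell-1}<k\le2^\ell.$$

Let $\hat b_\ell$ be the inner product of two independent averages, each of $\lceil n/\ell^2\rceil$ copies of $\zeta$. Let $\hat\ell$ be the largest $\ell$ for which $\hat b_\ell>t_\ell:=1/(n\ell^2)$, or $\ell_0$ if there is none.

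The pilots use $o(n)$ runs. Spend the rest on averaging copies of $\Lambda$, formed with $\hat w$ and $\hat m=2^{\hat\ell}$, and call the result $\tilde\alpha_n$. This procedure depends only on $n$ and $J$.

(5.1) **THEOREM.** For every class defined by (2.1) and (2.2),

$$e_2(\tilde\alpha_n)\le(\kappa_J+o(1))R_2(n)$$

uniformly over that class.

We do not claim a corresponding result for the other norms.

## 6. OPTIMIZING THE FITTED FUNCTION

Let $\theta^*$ minimize $\alpha$, and let $\hat\theta_n$ minimize $\alpha_n^*$, formed with $r=2$. Then

$$\alpha(\hat\theta_n)-\alpha(\theta^*)\le\|\alpha_n^*-\alpha\|_\infty+\big(\alpha_n^*(\theta^*)-\alpha(\theta^*)\big).$$

By (A.6) below, the last term has expectation $o(L/\sqrt n)$. For admissible systems, the expected optimality gap is therefore at most $(\kappa_J+o(1))\bar R_\infty(n)$, with no convexity assumption. Our lower bound concerns estimation of $\alpha$, and does not show that this gap is the smallest possible.

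## APPENDIX

Constants $C$ and the symbols $O$, $o$ may depend on $J$, $q$, any fixed $\delta$, and the quantities fixed in Section 2. They do not depend on the system, the procedure, $t$ or $h$. We use three standard facts.

First, for $1\le j\le m/2$, Jackson's theorem (CHENEY (1966), Chapter 4) gives a polynomial of degree at most $m$ within uniform distance $(\pi/m)^jM_j$ of $\alpha$. The minimizer in (2.3) satisfies $j\le m_n/c$. So for $m\ge\max(\pi,2/c)m_n$, the distance is at most $\pi m_n/(m\sqrt n)$. Since the Lebesgue constants are $O(\log m)$, for such $m$ we have

$$\sum_{k>m}a_k^2\le\frac{Cm_n^2}{m^2n},\qquad\|f-f_m\|_\infty\le\frac{Cm_n\log m}{m\sqrt n}. \tag{A.1}$$

Second, a trigonometric polynomial $P$ of degree at most $D$ satisfies $|P(z)|\le e^{D|\operatorname{Im}z|}\|P\|_\infty$ and $\|P'\|_\infty\le D\|P\|_\infty$. Hence, on a grid of $\lceil D\log D\rceil$ equally spaced points,

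$$\max_{\rm grid}|P|\ge(1-\pi/\log D)\|P\|_\infty. \tag{A.2}$$

Third, let each of $S_1,\dots,S_\nu$ be an average of $N$ i.i.d. centered variables that are bounded by $b$ and have variance at most $v$. Then (BOUCHERON et al. (2013), Chapter 2)

$$P\{|S_i|>y\}\le2e^{-Ny^2/(2v+2by/3)},\qquad E\max_i|S_i|\le\sqrt{\frac{2v\log2\nu}N}+\frac{b\log2\nu}{3N}. \tag{A.3}$$

For centered normal $S_i$ with variances at most $v$, (A.3) holds with $N=1$ and $b=0$.

**Proof of Proposition 3.4.** Part a) is immediate for the coefficients with $k\le\log m$. For the others, (3.1) gives

$$E[A_k\mid H=h]=\frac{4\lambda a_k\sin^2(kh/2)}{hI_k}.$$

Integrating against $dh/(\lambda h)$ gives $a_k$.

For b), write $\Lambda=\Lambda_0+\Lambda_1$, according to the two lines of (3.3). Since $w\ge1/(2\pi J)$ and $EX(u)^2\le C$, orthogonality gives $E\Lambda_0(t)^2=O(\log m)$. Also,

$$\Lambda_1(t)=\frac{\lambda}{JHw(U)}\sum_{j=1}^J\Delta_j\Psi_H(t,V_j),$$

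where

$$\Psi_h(t,v)=\frac{\psi_h(v-t)+\psi_h(v+t)}2,\qquad\psi_h(x)=\sum_{\log m<k\le m}\frac{2\sin(kh/2)}{\pi I_k}\sin kx.$$

We claim that for $h_0\le h\le h_1$ and each fixed $\delta>0$,

$$\int_{-\pi}^\pi\psi_h^2\le(1+o(1))\frac h{\pi^2},\qquad\int_{\delta\le|x|\le\pi}\psi_h^2=o(h),\qquad\|\psi_h\|_\infty\le C\log m. \tag{A.4}$$

The integral defining $I_k$, taken over $(0,\infty)$, equals $\pi k$. Thus $0\le\pi k-I_k\le k^2h_0+4/h_1$, and $I_k\sim\pi k$ uniformly over $\log m<k\le m$. The third claim follows at once. The first follows from Parseval's identity and (4.1).

The same calculation shows that replacing $I_k$ by $\pi k$ changes $\psi_h$ by $o(\sqrt h)$ in $L^2$. After this replacement, $\psi_h(x)$ becomes

$$\frac1{\pi^2}\int_{x-h/2}^{x+h/2}\sum_{\log m<k\le m}\sin ky\,dy.$$

The sum is bounded by $1/|\sin(y/2)|$, so this expression is $O(h)$ for $\delta\le|x|\le\pi$. As $h_1\to0$, the second claim follows.

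Next, put $\gamma(u)=\sigma^2(\cos u)|\sin u|$. By (2.1) ii) and $M_1<\infty$,

$$E\big(X(u+ih)-X(u+jh)\big)^2=\gamma(u)|i-j|h+o(h),\qquad0\le i,j\le J,$$

uniformly in $u$. Polarization yields

$$E[\Delta_i\Delta_j\mid U=u,H=h]=h\gamma(u)I(i=j)+o(h).$$

The function $\gamma/w$ is even, periodic and continuous. Using (A.4) in both steps, we obtain

$$\begin{aligned}E[\Lambda_1(t)^2\mid H=h]&=\frac{\lambda^2}{Jh}\int_{-\pi}^\pi\frac{\gamma(v)}{w(v)}\Psi_h(t,v)^2\,dv+o(\lambda^2)\\&=\frac{\lambda^2\gamma(t)}{Jh\,w(t)}\int_{-\pi}^\pi\Psi_h(t,v)^2\,dv+o(\lambda^2).\end{aligned}$$

Since $\gamma$ vanishes on $\pi\mathbb Z$ and $g$ is bounded below, we can choose $\delta$ so that $\gamma/w\le g$ within distance $\delta$ of $\pi\mathbb Z$. For $t$ in that set, we use $\int\Psi_h^2\le(1+o(1))h/\pi^2$.

For all other $t$, the two translates of $\psi_h$ have inner product $o(h)$, by (A.4). Hence $\int\Psi_h^2\le(1+o(1))h/(2\pi^2)$, while (3.2) gives $\gamma/w\le2Jg/(J-1)$. In both cases,

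$$E[\Lambda_1(t)^2\mid H=h]\le(1+o(1))\frac{\lambda^2g(t)}{\pi^2(J-1)}. \tag{A.5}$$

Since $\lambda\sim\log m$, Minkowski's inequality completes the proof.

**Proof of Theorem 3.5.** Here $\log m\sim L$, and (A.1) gives $\|f-f_m\|_\infty=O(n^{-1/2})$. For finite $q$, the identity $(2-r)q/2=r$ gives

$$\int_0^\pi g(t)^{q/2}\sin t\,dt=\Big(\int_{-1}^1\sigma^r\Big)^{q/r}.$$

Part a) now follows from Proposition 3.4 on adding squared bias and variance.

For c), note that unbiasedness, the bound on $\Lambda_0$, and (A.4) did not use (2.1) ii) or iii). We still have $E[\Delta_j^2\mid U,H]\le C$. Therefore $E\Lambda(t)^2\le CL^2/h_0\le Cm_nL^4$, which proves c).

For b), we first bound the bias due to clipping. By (2.1) iii) and (A.4),

$$E[|\Lambda_1(t)|^{2+\varepsilon}\mid H=h]\le C(L/h)^{2+\varepsilon}h\int|\Psi_h|^{2+\varepsilon}\le CL^{2+2\varepsilon}h^{-\varepsilon}.$$

Consequently,

$$E[\Lambda_1(t)^2;|\Lambda_1(t)|>T/2\mid H=h]\le CL^2\big(L^2/(hT)\big)^\varepsilon.$$

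Since $T\ge m_n/M_1$, this is $O(L)$ when $h\ge L^{2+1/\varepsilon}/m_n$. Smaller values of $H$ have probability $O((\log L)/L)$, and (A.5) applies to them. It follows that

$$E[\Lambda^2;|\Lambda|>T]\le4E\Lambda_0^2+4E[\Lambda_1^2;|\Lambda_1|>T/2]=O(L\log L)$$

at every $t$. Clipping thus changes the mean by $O(L\log L/T)=o(L/\sqrt n)$.

Convolution with $\Phi$ preserves trigonometric polynomials of degree at most $m$. The Cauchy–Schwarz inequality gives $\int|\Phi|\le(1+m/K)^{1/2}\to1$. Hence

$$\|E\alpha_n^*-\alpha\|_\infty=o(L/\sqrt n), \tag{A.6}$$

and $|\Lambda^*|\le2T$. Moreover, $|\Phi(t)|\le C/(Kt^2)$ on $[-\pi,\pi]$, so the mass of $|\Phi|$ concentrates at zero. By Minkowski's integral inequality and the continuity of $g$, Proposition 3.4 b) also holds for $\Lambda^*$.

Let $q<\infty$. Along any sequence of admissible systems, put

$$S_n(t)=\frac{\sqrt n}{L}(\alpha_n^*-E\alpha_n^*)(\cos t).$$

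This is a sum of independent centered terms, each bounded by $CL^{-3/4}$. Its variance is at most $(\kappa_J^2+o(1))g(t)/\pi^2$. By Lindeberg's theorem, it has a normal limit, possibly degenerate, along any subsequence on which the variance converges. By (A.3), each of its moments is bounded uniformly in $n$ and $t$. Therefore

$$\limsup_nE|S_n(t)|^q\le(\kappa_J\mu_q/\pi)^qg(t)^{q/2}.$$

Integrate against $\sin t\,dt$, apply the reverse Fatou lemma, and use (A.6). This proves b) for finite $q$.

For $q=\infty$ we have $g\equiv\int\sigma^2$. The polynomial $\Lambda^*$ has degree at most $2K+m$, so the grid in (A.2) has $e^{(1+o(1))L}$ points. By (A.3),

$$E\|\alpha_n^*-E\alpha_n^*\|_\infty\le(\kappa_J+o(1))\bar R_\infty(n)+O(TL/n).$$

The last term is $O(L^{5/4}/\sqrt n)$, and (A.6) finishes the proof.

**Proof of Theorem 4.2 a).** The function $F$ is a norm, and it is unchanged when the signs of coordinates are changed. Since $\Gamma\sim\log D$, (A.2) and (A.3) give, uniformly in $d$,

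$$F(d)\le(1+o(1))\sqrt{2\Gamma}\,|d|, \tag{A.7}$$

where $|d|$ is the Euclidean norm. We next show that for $d_k^0=k^{-1/2}$,

$$F(d^0)\ge(\sqrt2-o(1))\Gamma. \tag{A.8}$$

For $0<h\le1$, discarding the terms with $k\le1/h$ and summing by parts gives

$$E\big(G_{d^0}(x+h)-G_{d^0}(x)\big)^2=2\sum\frac{1-\cos kh}k\ge2\log(Dh/C_1),$$

where $C_1$ depends only on $k_1$. Fix an integer $z\ge2$, and let $\nu$ be the largest integer with $2C_1(2z)^{\nu+1}\le D$. Consider the points $\sum_{j\le\nu}u_j(2z)^{-j}$ with digits $u_j\in\{0,\dots,z-1\}$. Two points that first differ in digit $j$ are at least $(2z)^{-j}/2$ apart. The variance of the corresponding increment is thus at least $2(\nu+1-j)\log2z$.

This is the increment variance between leaves of a $z$-ary branching random walk of depth $\nu$ with independent $N(0,\log2z)$ steps. The Sudakov–Fernique inequality states that, for centered Gaussian vectors, larger increment variances give a larger expected maximum (ADLER and TAYLOR (2007), Section 2.2). Following the largest step in each generation, we get

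$$F(d^0)\ge\nu\sqrt{\log2z}\;E\max_{i\le z}Z_i.$$

Now $\nu\sim\Gamma/\log2z$ as $D\to\infty$, and $E\max_{i\le z}Z_i\sim\sqrt{2\log z}$ as $z\to\infty$. This proves (A.8).

By the Hahn–Banach theorem, there is a vector $y$ with $y\cdot d^0=F(d^0)$ and $y\cdot d\le F(d)$ for all $d$. Sign invariance forces $y_k\ge0$. Taking $d=y$ in (A.7) gives $|y|^2\le(2+o(1))\Gamma$. Together with (A.8) and $|d^0|^2=\Gamma$, this yields

$$|y-\sqrt2\,d^0|^2=o(\Gamma).$$

In other words, $y_k\sqrt k\to\sqrt2$ in mean square under the probability weights $1/(k\Gamma)$. Hence $\sum(y_k/k)^{2/3}\sim2^{1/3}\Gamma$. For any positive $d$, Hölder's inequality gives

$$\sum(y_k/k)^{2/3}\le(y\cdot d)^{2/3}\Big(\sum k^{-2}d_k^{-2}\Big)^{1/3}.$$

Since $y\cdot d\le F(d)$, part a) follows.

**Proof of Theorem 4.2 b).** Fix $0<\delta<1$. By Weierstrass's theorem, there are a polynomial $\tau$ and a number $s>0$ with

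$$\tau(-1)=0,\qquad\tau(1)=2\pi,\qquad(1-\delta)\sigma^2\le s^2\tau'\le\sigma^2.$$

The Gaussian noise has the law of $Z+sB(\tau(\theta))$ plus an independent process of known law. We may regard that process as part of the procedure's own randomization. Writing $\alpha=\phi\circ\tau$, it therefore suffices to treat runs that return $\phi(x)+Z_i+sB_i(x)$, with $x\in[0,2\pi]$.

*The prior.* Take $k_1=\lceil s^2\rceil$ and $D=\lfloor m_n/L^6\rfloor$, so that $\Gamma\sim L$. Independently of the noise, give $\phi$ the law of $G_d$ with $d_k=L/\sqrt{nk}$. Put $b=L^3/\sqrt n$, which tends to zero.

For large $n$, the condition $\|\phi\|_\infty\le b$ implies (2.2). This is clear for $j=0$. For $j\ge1$, consider a complex disc of radius $\eta=\min(2L^3j/m_n,2/c)$ about a point of $[-1,1]$. On it $|\operatorname{Im}\tau|\le C\eta$, with $C$ independent of $j$, so

$$|\phi\circ\tau|\le be^{CD\eta}\le be^{2Cj/L^3}\le2^jb.$$

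Cauchy's estimate, (2.3) and $M_j\ge(cj)^j$ then give

$$\|\alpha^{(j)}\|_\infty\le b(2j/\eta)^j=b\max(m_n/L^3,cj)^j\le M_j.$$

By (A.2) and (A.3),

$$P\{\sqrt n\|\phi\|_\infty>y\}\le2\lceil D\log D\rceil e^{-y^2/(8L^2\Gamma)}.$$

Thus $E[\|\phi\|_\infty^a;\|\phi\|_\infty>b]=o(n^{-a/2})$ for each fixed $a\ge1$. Clipping an estimate to $[-b,b]$ does not increase its error when $\|\phi\|_\infty\le b$. Otherwise it leaves a pointwise error of at most $2\|\phi\|_\infty$. It is therefore enough to prove the lower bound for the Bayes risk under this prior.

*The posterior.* The rule for selecting runs contributes no factor involving $\phi$ to the likelihood. Within a stream, the successive conditional densities multiply to the joint normal density at the points visited. The posterior is therefore Gaussian. Its precision, as a quadratic form in $P(x)=\sum(u_k\cos kx+u_k'\sin kx)$, is

$$Q(P)=\frac n{L^2}\sum k(u_k^2+u_k'^2)+\sum_{\rm streams}\bigg[\frac{P(x_1)^2}{1+s^2x_1}+\sum_{i\ge2}\frac{(P(x_i)-P(x_{i-1}))^2}{s^2(x_i-x_{i-1})}\bigg].$$

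Here $x_1<x_2<\cdots$ are the distinct points visited in a stream. The brackets contain at most $n$ terms in all.

Let $Q_k=Q(\cos k\,\cdot)+Q(\sin k\,\cdot)$. A first point contributes at most $1/k_1\le\pi/s^2$ to $\sum Q_k/k^2$. By (4.1), each difference also contributes at most $\pi/s^2$. For every outcome of the experiment, then,

$$\sum\frac{Q_k}{k^2}\le\frac{2n\Gamma}{L^2}+\frac{\pi n}{s^2}=(1+o(1))\frac{\pi n}{s^2}. \tag{A.9}$$

*Finite $q$.* Let $v(x)$ be the posterior variance of $\phi(x)$. The Cauchy–Schwarz inequality gives $P(x)^2\le v(x)Q(P)$. Apply this to $P_x(y)=\sum k^{-1}\cos k(y-x)$, for which $P_x(x)=\Gamma$, and integrate over $x$:

$$\int_0^{2\pi}\frac{dx}{v(x)}\le\frac1{\Gamma^2}\int_0^{2\pi}Q(P_x)\,dx=\frac\pi{\Gamma^2}\sum\frac{Q_k}{k^2}.$$

Substituting $x=\tau(\theta)$ and using (A.9), we find

$$\int_{-1}^1\frac{\sigma^2}{v\circ\tau}\le\frac{1+o(1)}{1-\delta}\cdot\frac{\pi^2n}{L^2}.$$

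Since $1/r=1/2+1/q$, Hölder's inequality gives

$$\Big(\int\sigma^r\Big)^{1/r}\le\Big(\int\frac{\sigma^2}{v\circ\tau}\Big)^{1/2}\Big(\int(v\circ\tau)^{q/2}\Big)^{1/q}.$$

By symmetry and convexity, the posterior expectation of $\|\hat\alpha-\alpha\|_q^q$ is at least $\mu_q^q\int(v\circ\tau)^{q/2}$. Hence $R_q(n)\ge(\sqrt{1-\delta}-o(1))\bar R_q(n)$.

*The uniform norm.* For a square matrix $S$, let $\mathcal F(S)$ be the expected uniform norm of the polynomial with coefficient vector $S\mathbf Z$, where $\mathbf Z$ is standard normal. Again by symmetry and convexity, the posterior expected error is at least $\mathcal F(S)$ with $S=Q^{-1/2}$.

The function $\mathcal F$ is convex. It is invariant under conjugation by the orthogonal matrices that represent translation of $x$. Averaging $S$ over translations therefore cannot increase $\mathcal F$; this is the usual symmetrization argument of optimal design.

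The averaging removes all blocks linking different frequencies. It replaces the $k$th diagonal $2\times2$ block by $d_k$ times the identity, where $d_k$ now denotes half the trace of that block. So $\mathcal F(S)\ge F(d)$.

Jensen's inequality gives $(S^{-2})_{ii}\ge S_{ii}^{-2}$, and then $Q_k\ge2d_k^{-2}$. By (A.9) and part a),

$$F(d)\ge(2-o(1))\frac{sL^{3/2}}{\sqrt{\pi n}}.$$

Since $2\pi s^2\ge(1-\delta)\int\sigma^2$, this is at least $(\sqrt{1-\delta}-o(1))\bar R_\infty(n)$. Letting $\delta\downarrow0$ completes both cases.

**Proof of Theorem 5.1.** By (2.1) ii) and $M_1<\infty$, the expectations of the cell averages converge uniformly to $\sigma^2$. For independent centered $W_i$ and $1\le a\le2$, we have $E|\sum W_i|^a\le2\sum E|W_i|^a$ (VON BAHR and ESSEEN (1965)). With $a=1+\varepsilon/2$ and (2.1) iii), this bounds the $a$th absolute central moment of each cell average by $C(\log n)^{\varepsilon/2}n^{-\varepsilon/4}$.

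A union bound over the cells shows that $\|\hat\sigma-\sigma\|_\infty\to0$ in probability, uniformly over the class. Hence $\chi=\sup w/\hat w$ tends to one in probability. It is also bounded, because $\hat w\ge1/(2\pi J)$.

Replacing $w$ by $\hat w$ preserves the mean of $\Lambda$ and multiplies its second moment by at most $\chi$. As $\hat m\ge\log n$, we may apply Proposition 3.4 conditionally on the pilots to get

$$e_2(\tilde\alpha_n)^2\le(\kappa_J^2+o(1))\frac{(\int\sigma)^2}{\pi^2n}E[\chi\log^2\hat m]+CE\sum_{k>\hat m}a_k^2. \tag{A.10}$$

By (3.1), $E\zeta_k=a_k$. So $\hat b_\ell$ has mean $b_\ell=\sum a_k^2$, the sum being over $2^{\ell-1}<k\le2^\ell$. In this range $\sin(kh/2)\ge\sin(1/4)$. Orthogonality and (2.1) ii) therefore give $E(y\cdot\zeta)^2\le C2^{-\ell}$ for unit vectors $y$. Each of the two averages thus has a covariance matrix of norm at most $\eta_\ell=C\ell^22^{-\ell}/n$, and

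$$\operatorname{var}\hat b_\ell\le2\eta_\ell b_\ell+2^\ell\eta_\ell^2\le C\ell^82^{-\ell}t_\ell(b_\ell+t_\ell). \tag{A.11}$$

We have $b_\ell P\{\hat b_\ell\le t_\ell\}\le Ct_\ell$. This is trivial if $b_\ell\le2t_\ell$, and otherwise follows from (A.11) and Chebyshev's inequality. Since $\sum k^2a_k^2\le2M_1^2$,

$$E\sum_{k>\hat m}a_k^2\le C\sum_\ell t_\ell+\sum_{k>n}a_k^2=O(1/n).$$

Finally, fix $\delta>0$. If $2^{\ell-1}\ge m_n^{1+\delta}$ and $n$ is large, then $\ell>\ell_0$, and (A.1) gives

$$b_\ell\le C2^{-2\ell\delta/(1+\delta)}/n\le t_\ell/2.$$

For such $\ell$, (A.11) gives $P\{\hat b_\ell>t_\ell\}\le C\ell^82^{-\ell}$. Thus

$$E[\log^2\hat m;\hat m\ge2m_n^{1+\delta}]\le C\sum_{\ell\ge\ell_0}\ell^{10}2^{-\ell}\to0.$$

It follows that $E[\chi\log^2\hat m]\le(1+\delta+o(1))^2L^2$. Substitute these bounds in (A.10), let $\delta\downarrow0$, and apply Theorem 2.4.
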